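# Inertial Projection Methods for Games with Shared Constraints: A Dichotomy between Potentials and Traps

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the relaxed inertial projection method for the quasi-variational inequality of an $N$-player game with a shared convex constraint and a Lipschitz continuous pseudo-gradient in real Hilbert spaces. Suppose that each strategy space has dimension at least $2N+3$, or at least $5$ if the pseudo-gradient is affine. We ask when the method can be tuned to produce feasible points of arbitrarily small gap from every feasible start, for every bounded shared constraint set and every linear term added to the costs. We prove that this happens if and only if every subgame has a weighted potential whose weights are nonnegative and not all zero. If this condition fails, one instance defeats every constant choice of relaxation in $]0,1]$, inertia in $[0,1[$ and positive stepsize, each from a suitable starting point. In particular, strong monotonicity does not suffice, even with condition number arbitrarily close to one.

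**Keywords** Quasi-variational inequalities · inertial extrapolation step · generalized Nash equilibria · potential games · Hilbert spaces

**Mathematics Subject Classification** 47J20 · 47J25 · 65K15 · 90C33 · 91A10

## 1 Introduction

This paper concerns projection methods for the *Quasi-Variational Inequality* (QVI) of a game whose players share a convex constraint. Such games are a principal source of QVIs [1, 2]. The feasible set $K(x)$ is the product of the sets that the players can reach from $x$ by unilateral moves, so each player computes one part of the projection.

The standard theory of projection methods for QVIs assumes a $\mu$-strongly monotone, $L$-Lipschitz operator and
$$\|P_{K(x)}(z)-P_{K(y)}(z)\|\le\lambda\|x-y\|$$
with a small $\lambda$; see [3–6]. Nesterov and Scrimali [7] reach the range $\lambda<\mu/L$. This theory excludes even the budget constraint $x_1+x_2\le b$, for which $\lambda=1$.

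Shehu, Gibali and Sagratella [8] proposed a relaxed inertial projection method and analyzed it under such a smallness assumption. With strong under-relaxation, it solved all of their test problems from the library [9], including one based on Harker's shared-constraint game [1]. They concluded that relaxation provides robustness. We determine how far this robustness extends for shared constraints.

For a monotone game, one can instead solve the variational inequality over the joint feasible set [10, 11], which treats the constraint jointly. Known results for methods based on unilateral moves use additional structure: a potential [12, 13], a common-solution condition [14], or a joint condition on the costs and the constraint [15]. To our knowledge, no necessary and sufficient condition on the costs has been published.

Our contributions are the following.

1. We introduce a condition (P), which asks every subgame to have a potential with nonnegative weights, not all zero. Under (P), the method with small relaxation and feasible extrapolation produces points of arbitrarily small gap on every bounded shared constraint set (Theorem 3.1). This part extends the usual descent argument for potential games.
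2. Our main result is the converse (Theorem 3.2). Suppose that (P) fails and the strategy spaces have dimension at least $2N+3$, or $5$ in the affine case. Then there are a linear cost term and a constraint set on which the method can be trapped, however small the constant relaxation and stepsize are. The result also covers variable parameters within stated bounds.
3. Under the same dimension assumption, (P) therefore characterizes the games that the method solves for all shared constraints and linear cost terms (Theorem 3.3). Almost every finite-dimensional strongly monotone quadratic game violates it.

Several ingredients have antecedents. We use the four-cycle criterion of Monderer and Shapley [16]. Ewerhart [17] obtains improvement cycles from cross derivatives of the costs. Lifting a loop along an extra coordinate is an idea from Carathéodory's work on accessibility [18]. Counterexamples built by convex interpolation appear in [19, 20], and Lemma 3.1 is a variable-parameter form of a familiar substitution [21]. The main new step is the construction of a convex shared constraint that forces the iterates to follow the lifted loop.

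Section 2 contains definitions and lemmas. Section 3 presents the method and the three theorems. Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

Let $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_N$ be a product of real Hilbert spaces, with $N\ge2$. Player $i$ has a cost $u_i:\mathcal H\to\mathbb R$ that is differentiable in $x_i$. Throughout, the *pseudo-gradient* $\mathcal F=(\mathcal F_i)_i=(\nabla_iu_i)_i$ is $L$-Lipschitz continuous, with $L>0$.

An *instance* of the game is a pair $(c,X)$. Here $c\in\mathcal H$ adds $\langle c_i,x_i\rangle$ to the cost of player $i$, and $X\subset\mathcal H$ is nonempty, bounded, closed and convex. Put
$$K_i(x):=\{z_i:(z_i,x_{-i})\in X\},\qquad K(x):=K_1(x)\times\dots\times K_N(x).$$
The QVI asks for $x^*\in K(x^*)$ such that
$$\langle\mathcal F(x^*)+c,z-x^*\rangle\ge0\quad\text{for all }z\in K(x^*).\tag{1}$$
If each $u_i$ is convex in $x_i$, its solutions are the generalized Nash equilibria. Note that $x\in K(x)$ if and only if $x\in X$. As in the stopping test of [8], we use the gap
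$$\operatorname{opt}(x):=\sup_{z\in K(x)}\langle\mathcal F(x)+c,x-z\rangle .$$
On $X$, it is nonnegative and vanishes exactly at the solutions of (1).

**Definition 2.1** The game satisfies *condition* (P) if, for every nonempty $I\subset\{1,\dots,N\}$ and every fixed $\bar x_{-I}$, there are weights $w\in\mathbb R^I_+\setminus\{0\}$ and a differentiable function $\Phi$ on $\prod_{i\in I}\mathcal H_i$ such that
$$\nabla_i\Phi(x_I)=w_i\,\mathcal F_i(x_I,\bar x_{-I}),\qquad i\in I.\tag{2}$$

Weighted potential games satisfy (P), and adding $c$ to $\mathcal F$ does not affect it. For $N=2$, it says that the game is a weighted potential game, or that one player's gradient does not depend on the other player.

The necessity results use the following assumption, which allows infinite dimension.

**(D)** Either $\dim\mathcal H_i\ge2N+3$ for all $i$, or $\mathcal F$ is affine and $\dim\mathcal H_i\ge5$ for all $i$.

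The *circulation* of player $i$ along a closed piecewise smooth curve is $\oint\langle\mathcal F_i(x),dx_i\rangle$. A *rectangle* is a closed path
$$x\to x+\xi_i\to x+\xi_i+\xi_j\to x+\xi_j\to x,\qquad \xi_i\in\mathcal H_i,\quad\xi_j\in\mathcal H_j,\quad i\ne j.$$
The next lemma is [16, Corollary 2.9], applied to the costs $w_iu_i$. The resulting potential is differentiable because its partial gradients are continuous.

**Lemma 2.1** *Fix $I$, $\bar x_{-I}$ and $w\in\mathbb R^I$. If $\sum_{i\in I}w_i\oint\langle\mathcal F_i,dx_i\rangle=0$ for every rectangle in this subgame, then some $\Phi$ satisfies* (2).

We use it to turn the failure of (P) into a loop on which every moving player gains.

**Lemma 2.2** *If* (P) *fails, there are a set $I$ of at least two players and a closed polygon along which only the players in $I$ move, each with negative circulation. Each component of the polygon lies in an affine subspace of dimension at most $2N-1$, and at most $1$ if $\mathcal F$ is affine.*

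*Proof* Take $I$ and $\bar x_{-I}$ violating (P). Then $|I|\ge2$, since a single player has the potential $u_i$. Let $\mathcal C\subset\mathbb R^I$ be the span of the circulation vectors of the rectangles in this subgame. If $\mathcal C$ missed the open negative orthant, separation would give a nonzero $w\ge0$ orthogonal to $\mathcal C$. Lemma 2.1 excludes this.

Hence a linear combination of at most $|I|$ rectangle vectors has only negative entries. After a perturbation and a scaling, its coefficients are integers. Traverse each rectangle the corresponding number of times, backwards if the coefficient is negative. Join the base points to the first one by segments traversed in both directions. Each player uses at most $|I|-1$ connecting directions and $|I|$ rectangle directions, which gives the first bound.

Now let $\mathcal F(x)=Ax+b$. For any base point, the circulations of players $i$ and $j$ on a rectangle are $-B_1$ and $B_2$, where
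$$B_1=\langle\xi_i,A_{ij}\xi_j\rangle,\qquad B_2=\langle\xi_j,A_{ji}\xi_i\rangle .$$
If $B_1B_2<0$ for some rectangle, orient it suitably and replace $I$ by $\{i,j\}$.

Otherwise, $B_1$ and $B_2$ are linearly dependent bilinear forms for every pair $i,j\in I$. Indeed, two linear functionals with nonnegative product are linearly dependent. Thus, where $B_1\ne0$, the ratio $B_2/B_1$ is constant in each variable separately. It is therefore locally constant, and bilinearity gives the claim.

The rectangle vectors of each pair then span at most a line. Choose one direction $\xi_i$ per player so that none of the finitely many nonzero forms vanishes. The rectangles with these directions and a common base point span $\mathcal C$, and the previous construction applies. □

The last lemma gives a smoothness estimate that is uniform in the weights.

**Lemma 2.3** *Let* (2) *hold with $w\ge0$, and put $|v|_w:=\sum_{i\in I}\sqrt{w_i}\|v_i\|$. Then*
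$$|\langle\nabla\Phi(x)-\nabla\Phi(x'),v\rangle|\le L\,|x-x'|_w\,|v|_w .$$

*Proof* For $\xi\in\mathcal H_i$ and $\eta\in\mathcal H_j$, consider
$$\Phi(x+\xi+\eta)-\Phi(x+\xi)-\Phi(x+\eta)+\Phi(x).$$
Integration along $\xi$ bounds its modulus by $Lw_i\|\xi\|\|\eta\|$. Integration along $\eta$ gives the same bound with $w_j$, so it also holds with $\sqrt{w_iw_j}$. Letting $\xi\to0$ along rays yields
$$\|\nabla_i\Phi(x+\eta)-\nabla_i\Phi(x)\|\le L\sqrt{w_iw_j}\,\|\eta\|.$$
Now pass from $x$ to $x'$ one block at a time. □

## 3 The Inertial Method

We consider [8, Algorithm 3.1], started at rest and with a possibly variable stepsize.

**Algorithm 3.1**

**Initialization:** *Choose $x^{-1}=x^0\in X$.*

**Iterative step:** *For $k\ge0$, compute*
$$\begin{cases}y^k=x^k+\theta_k(x^k-x^{k-1}),\\ z^k=P_{K(y^k)}\big(y^k-\gamma_k(\mathcal F(y^k)+c)\big),\\ x^{k+1}=(1-\alpha_k)y^k+\alpha_kz^k.\end{cases}\tag{3}$$

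Write $d^k:=z^k-y^k$. A run with all $y^k\in X$ is called *successful* if $\liminf_k\operatorname{opt}(y^k)=0$, and *trapped* if $\inf_k\operatorname{opt}(y^k)>0$.

**Remark 3.1** Outside $X$, the set $K(y)$ may be empty. If $y^k\in X$ and $\alpha_k\le1/N$, then $x^{k+1}\in X$, because it is a convex combination of $y^k$ and the points $(z_i^k,y^k_{-i})$. So $y^{k+1}\in X$ can always be enforced by reducing $\theta_{k+1}$, to zero if necessary.

**Lemma 3.1** *Let $0\le\theta_k\le\bar\theta<1$. There are points $p^k$, with $p^0=x^0$, such that, as long as the iterates are defined,*
$$p^{k+1}=p^k+\bar\alpha_kd^k,\qquad p^k-y^k=\sum_{j<k}\nu_{kj}d^j,\tag{4}$$
*where $\alpha_k\le\bar\alpha_k\le\alpha_k/(1-\bar\theta)$ and $0\le\nu_{kj}\le\bar\theta^{\,k-j}\alpha_j/(1-\bar\theta)$.*

*Proof* Put $v^k:=x^k-x^{k-1}$ and $b_k:=1+\theta_{k+1}+\theta_{k+1}\theta_{k+2}+\cdots$. Then $1\le b_k\le1/(1-\bar\theta)$, $b_k=1+\theta_{k+1}b_{k+1}$ and $v^{k+1}=\theta_kv^k+\alpha_kd^k$. For $p^k:=x^k+\theta_kb_kv^k$, we obtain
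$$p^{k+1}=x^k+b_kv^{k+1}=p^k+b_k\alpha_kd^k,\qquad p^k-y^k=\theta_k(b_k-1)v^k .$$
Expanding the recursion for $v^k$ proves (4). □

We first show that (P) is sufficient, in any dimension.

**Theorem 3.1** *Assume* (P) *and let $(c,X)$ be any instance. Let $\theta_k\in[0,\bar\theta]$, with $\bar\theta<1$, be chosen so that $y^k\in X$. Suppose that $\gamma_k$ stays in a compact subset of $]0,\infty[$ and*
$$0<\alpha_k\le\frac1N,\qquad\alpha_k\gamma_k\le\frac{(1-\bar\theta)^3}{2NL},\qquad\sum_k\alpha_k=\infty.\tag{5}$$
*Then the run is successful.*

*Proof* Absorb $c$ into $\mathcal F$. The sequences $y^k$, $d^k$ and $p^k$ are bounded. Since $y_i^k\in K_i(y^k)$, the projection inequality gives
$$\langle\mathcal F_i(y^k),d_i^k\rangle\le-\|d_i^k\|^2/\gamma_k.\tag{6}$$
For a window of consecutive indices $W=\{k_0,\dots,k_1\}$ and a set $J$ of players, put
$$|W|:=\sum_{k\in W}\alpha_k,\qquad Q_J(W):=\sum_{k\in W}\alpha_k\|d_J^k\|^2 .$$
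Below, $C$ denotes constants independent of $W$ and $J$. We claim that, if $J$ is not the set of all players, then some $i\notin J$ satisfies
$$Q_{\{i\}}(W)\le C\big(1+|W|^{3/2}Q_J(W)^{1/2}\big).\tag{7}$$

Apply (P) to the complement $I$ of $J$, with $\bar x_J=p_J^{k_0}$, and normalize $\max_iw_i=1$. Put $q_k:=\sum_{i\in I}w_i\|d_i^k\|^2$ and $r_k:=\bar\alpha_k|d_I^k|_w$, so that $r_k^2\le N\bar\alpha_k^2q_k$. By Lemma 2.3, (4) and (6),
$$\Phi(p_I^{k+1})-\Phi(p_I^k)\le-\frac{\bar\alpha_kq_k}{\gamma_k}+C\alpha_k\|y_J^k-\bar x_J\|+\frac{L}{1-\bar\theta}\sum_{j\le k}\bar\theta^{\,k-j}r_kr_j.\tag{8}$$
Sum over $k\in W$. The left side is at least $-C$, since $\mathcal F$ is bounded on bounded sets. In the last term, the indices $j<k_0$ contribute at most $C$. By $2r_kr_j\le r_k^2+r_j^2$ and (5), the remaining indices contribute at most
$$\frac{L}{(1-\bar\theta)^2}\sum_{k\in W}r_k^2\le\sum_{k\in W}\frac{\bar\alpha_kq_k}{2\gamma_k}.$$
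Finally, (4) and the Cauchy–Schwarz inequality give
$$\|y_J^k-\bar x_J\|\le C\big(|W|^{1/2}Q_J(W)^{1/2}+\bar\theta^{\,k-k_0}\big).$$
Thus (7) holds for any player with $w_i=1$.

Next we prove the following by induction on $m=0,\dots,N$. For all $S\ge1$ and $\varepsilon>0$, there are arbitrarily late windows $W$ with $S\le|W|\le S+1$ and $Q_J(W)\le\varepsilon$ for some set $J$ of $m$ players.

The case $m=0$ follows from (5). For the inductive step, take an integer $n\ge4C/\varepsilon$, with $C$ from (7). Apply the hypothesis with
$$S'=n(S+1),\qquad\varepsilon'=\min\{\varepsilon/2,(S'+1)^{-3}\},$$
to obtain $W'$ and $J$. By (7), some $i\notin J$ has $Q_{\{i\}}(W')\le2C$. The window $W'$ contains $n$ disjoint windows with lengths in $[S,S+1]$. On one of them $Q_{\{i\}}\le\varepsilon/2$, and hence $Q_{J\cup\{i\}}\le\varepsilon$.

The case $m=N$ gives $\liminf_k\|d^k\|=0$. The projection inequality yields
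$$\operatorname{opt}(y^k)\le\|d^k\|\big(\|\mathcal F(y^k)\|+\operatorname{diam}K(y^k)/\gamma_k\big),$$
which completes the proof. □

We now come to the main result. No feasibility safeguard is needed in it, because $y^k\in X$ is part of the conclusion.

**Theorem 3.2** *Assume* (D) *and suppose that* (P) *fails. Then there is one instance $(c,X)$ with the following properties.*

(a) *For all $\bar\theta\in[0,1[$ and $\underline\gamma>0$, there is a nonempty relatively open set $U\subset X$ such that every run with $x^0\in U$ and*
$$0\le\theta_k\le\bar\theta,\qquad0<\alpha_k\le(1-\bar\theta)^2/6,\qquad\gamma_k\ge\underline\gamma\tag{9}$$
*is trapped.*

(b) *For all constant parameters $\alpha\in]0,1]$, $\theta\in[0,1[$ and $\gamma>0$, the run from some $x^0\in X$ is trapped.*

(c) *If $\dim\mathcal H<\infty$, then for given $\bar\theta$ and $\underline\gamma$ the conclusion of* (a) *also holds with $X$ replaced by a suitable polytope.*

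*Proof* Take $I$ and the polygon from Lemma 2.2. We fix the players outside $I$ by singleton constraints and omit them from the notation, so that $I=\{1,\dots,n\}$ with $n\ge2$. After a translation, (D) provides orthonormal vectors $e_i^1,\dots,e_i^4\in\mathcal H_i$ orthogonal to the $i$-th component of the polygon. Let $\Pi_i$ be the orthogonal projection onto $V_i:=\{e_i^3,e_i^4\}^\perp$.

*Step 1: A closed curve along which every player improves.* Parametrize the polygon as a smooth $2\pi$-periodic curve that stops at its vertices. Add $r(\cos s\,e_i^1+\sin s\,e_i^2)$ to its $i$-th component, and call the result $\ell(s)$. Then $\ell_i(s)\in V_i$. For a small fixed $r>0$, all circulations remain negative.

Choose $\rho>0$ small and, by mollification, smooth periodic curves $f_i$ in $V_i$ with
$$\|f_i(s)-\Pi_i\mathcal F_i(\ell(s))\|\le\rho/4.\tag{10}$$
If $\rho$ is small enough, then
$$\beta_i:=-\frac1{2\pi}\int_0^{2\pi}\langle f_i,\ell_i'\rangle\,ds>\rho\max_s\|\ell_i'(s)\|.\tag{11}$$
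By the definition of $\beta_i$, there is a smooth periodic function $\tau_i$ with
$$\tau_i'+\langle f_i,\ell_i'\rangle=-\beta_i.\tag{12}$$
For a large constant $\Lambda$, set
$$c_i:=\Lambda e_i^3,\qquad\Gamma_i(s):=\ell_i(s)+\Lambda^{-1}\tau_i(s)e_i^3 .$$
With $R:=\rho+\max_s\|\mathcal F(\ell(s))\|$, we fix $\Lambda$ so that
$$R/\Lambda\le1/4,\qquad R^2/\Lambda\le\rho/8,\qquad L\max_s\|\Gamma(s)-\ell(s)\|\le\rho/16.\tag{13}$$
We use the linear coordinates
$$x_i=h_i+\Lambda^{-1}t_ie_i^3+\zeta_ie_i^4,\quad h_i\in V_i,\qquad\omega_i:=\frac{\langle h_i,e_i^1\rangle+\mathrm i\langle h_i,e_i^2\rangle}{r}\in\mathbb C .$$
Thus $\langle c_i,x_i\rangle=t_i$, and $\omega_i=e^{\mathrm is}$ at the point $\Gamma(s)$.

*Step 2: The constraint set.* Assign to player $i$ a *leader* $i'$, with $1'=2$ and $i'=1$ for $i\ge2$. Let $\chi$ be smooth, equal to $1$ on $[1/2,2]$ and supported in $[1/4,3]$. For a smooth periodic $g$, write
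$$\tilde g(\omega,\zeta):=\chi(|\omega|)\,g(\arg\omega+\zeta).$$
This function is smooth and has bounded derivatives. Define
$$\begin{aligned}G_i(x):={}&\tilde\tau_i-t_i-\langle\tilde f_i,h_i-\tilde\ell_i\rangle+\rho\|h_i-\tilde\ell_i\|+\|h_i-\tilde\ell_i\|^2\\&+M\big(|\omega_{i'}|^2+\zeta_{i'}^2-1\big),\end{aligned}\tag{14}$$
where all functions with a tilde are evaluated at $(\omega_{i'},\zeta_{i'})$. Fix $B>1+\max_{i,s}(\|\ell_i(s)\|+|\tau_i(s)|)$ and let
$$X:=\big\{x:\ \zeta_1=\dots=\zeta_n\in[0,1],\ \ \|h_i\|\le B,\ \ |t_i|\le B,\ \ G_i(x)\le0\ \text{ for all }i\big\}.$$

We claim that, for large $M$, each $G_i$ is convex on $\{\|h_i\|\le B\}$. Write the term $\rho\|h_i-\tilde\ell_i\|$ as $\sup_{\|v\|\le\rho}\langle v,h_i-\tilde\ell_i\rangle$. With $q=(\omega_{i'},\zeta_{i'})$, the function $G_i$ is then a supremum of functions
$$\|h_i\|^2-t_i+\langle b_v(q),h_i\rangle+\psi_v(q)+M(|q|^2-1).$$
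The first two derivatives of $b_v$ and $\psi_v$ are bounded independently of $v$ and $M$. On $\{\|h_i\|\le B\}$, the second derivative in a direction $(\hat h,\hat t,\hat q)$ is therefore at least
$$2\|\hat h\|^2-C\|\hat h\||\hat q|+(2M-C)|\hat q|^2 .$$
Fix $M$ so that this is nonnegative. Then $X$ is bounded, closed and convex. It does not depend on the parameters of the algorithm, and Step 3 shows that it is nonempty.

*Step 3: The projection near the curve.* No player can change the common value $\Delta$ of the $\zeta_i$ by a unilateral move. Hence $\Delta$ is constant along a run. We take $\Delta>0$ small. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $\Delta\to0$. They may depend on the data above and on $\bar\theta,\underline\gamma$, or on $\alpha,\theta,\gamma$ in part (b). They are uniform in the points and in $k$.

On a small fixed neighborhood $\mathcal N$ of $\Gamma$, put $s_i:=\arg\omega_i$. We introduce the following *defects* $\phi$, each with a tolerance $E_\phi$ and a number $m_\phi$.

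| $\phi$ | $E_\phi$ | $m_\phi$ |
|---|---|---|
| $h_i-\ell_i(s_i)$ | $\Delta^{7/4}$ | 1 |
| $t_i-\tau_i(s_i)$ | $\Delta^{3/2}$ | 1 |
| $\operatorname{Arg}(\omega_1/\omega_2)$ | $\Delta^{7/4}$ | 2 |
| $\operatorname{Arg}(\omega_i/\omega_2)$, $i\ge3$ | $\Delta^{7/4}$ | 1 |

The defects have bounded first and second derivatives on $\mathcal N$. Define the tube
$$\mathcal T_\Delta:=\{y\in\mathcal N:\ \zeta_1=\dots=\zeta_n=\Delta,\ \ \|\phi(y)\|\le E_\phi\text{ for all }\phi\}.$$
For $y\in\mathcal T_\Delta$ and $\sigma:=s_2(y)$, every player satisfies
$$(h_i,t_i)=(\ell_i(\sigma),\tau_i(\sigma))+O(\Delta^{3/2}).\tag{15}$$
With $s:=s_{i'}(y)+\Delta$, let $a_i=a_i(y)$ be the point with coordinates
$$h_i=\ell_i(s),\qquad t_i=\tau_i(s)+M\big(|\omega_{i'}(y)|^2+\Delta^2-1\big),\qquad\zeta_i=\Delta.\tag{16}$$
Thus $a_i$ is ahead of the leader by the phase $\Delta$. The term containing $M$ is $O(\Delta^{7/4})$, and
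$$r\Delta/2\le\|a_i-y_i\|=O(\Delta).\tag{17}$$
We show that $a_i$ is the projection computed by player $i$.

First we check feasibility. Suppose that player $i$ is at $y_i$, and that the leader is at $y_{i'}$ or at $a_{i'}$. The periodic functions in (14) are then evaluated at $\sigma+j\Delta+O(\Delta^{3/2})$, with $j=1$ or $j=2$, respectively. By (15), (12) and (11),
$$G_i=-\big(\beta_i-\rho\|\ell_i'(\sigma)\|\big)j\Delta+O(\Delta^{3/2})<0.\tag{18}$$
Also $G_i(a_i,y_{-i})=0$, and the bounds involving $B$ hold strictly. Hence
$$y\in X,\qquad a_i\in K_i(y)\quad\text{for all }i.$$

Next we prove that, for a constant $\rho_0>0$ independent of $\Delta$,
$$\langle g+c_i,z_i-a_i\rangle\ge\rho_0\|z_i-a_i\|\quad\text{if }z_i\in K_i(y)\text{ and }\|g-\mathcal F_i(\ell(s))\|\le\rho/8.\tag{19}$$
Let $(\hat h,\hat t,0)$ be the coordinates of $z_i-a_i$. The constraint $G_i\le0$ gives
$$\hat t=-\langle f_i(s),\hat h\rangle+\rho\|\hat h\|+\xi,\qquad\xi\ge0 .$$
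Put $\varkappa:=1+\langle g,e_i^3\rangle/\Lambda$. By (10) and (13), $\varkappa\ge3/4$ and $\|\Pi_ig-\varkappa f_i(s)\|\le\rho/2$. Therefore
$$\langle g+c_i,z_i-a_i\rangle=\varkappa\hat t+\langle\Pi_ig,\hat h\rangle\ge\tfrac34\xi+\tfrac\rho4\|\hat h\| .$$
Since $\|z_i-a_i\|\le C(\xi+\|\hat h\|)$, this proves (19).

By (13) and (15),
$$\|\mathcal F_i(y)-\mathcal F_i(\ell(s))\|\le\rho/16+O(\Delta).$$
For small $\Delta$, we may thus apply (19) with $g=\mathcal F_i(y)+(a_i-y_i)/\gamma$, for every $\gamma\ge\underline\gamma$. The characterization of the projection gives
$$P_{K(y)}\big(y-\gamma(\mathcal F(y)+c)\big)=a(y).\tag{20}$$
Taking instead $g=\mathcal F_i(y)$ and $z_i=y_i$, and using (17), we obtain
$$\operatorname{opt}(y)\ge\rho_0r\Delta/2\qquad\text{on }\mathcal T_\Delta.\tag{21}$$

It remains to keep the iterates in the tube. By (16), passing from $y$ to $a(y)$ reverses the sign of $\operatorname{Arg}(\omega_1/\omega_2)$. It makes the defects $t_i-\tau_i(s_i)$ of size $O(\Delta^{7/4})$, and it makes all other defects zero. Since $\Delta^2=o(E_\phi)$, Taylor's formula gives
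$$D\phi(y)\,(a(y)-y)=-m_\phi\,\phi(y)+o(E_\phi),\qquad y\in\mathcal T_\Delta.\tag{22}$$

*Step 4: Proof of* (a). Let $x^0\in\mathcal T_\Delta$ satisfy $\|\phi(x^0)\|<E_\phi/2$ for all $\phi$. With $p^k$ from Lemma 3.1, we prove by induction that
$$y^k\in\mathcal T_\Delta,\qquad\|\phi(p^k)\|\le E_\phi/2\quad\text{for all }\phi.\tag{23}$$
This holds for $k=0$. Suppose that it holds up to $k$. By (20), $d^j=a(y^j)-y^j=O(\Delta)$ for $j\le k$. Hence, by (4), both $p^l-y^l$ and $y^l-y^{l-1}$ are $O(\Delta)$ for $1\le l\le k+1$. In particular, these points lie in $\mathcal N$, and
$$\|D\phi(y^l)-D\phi(y^j)\|=O((l-j)\Delta).$$
By (9), $\sum_j\nu_{lj}\le1/6$ and $\sum_j(l-j)\nu_{lj}=O(1)$. So (4) and (22) yield, for $l\le k+1$,
$$\|\phi(p^l)-\phi(y^l)\|\le m_\phi\sum_{j<l}\nu_{lj}\|\phi(y^j)\|+o(E_\phi)\le E_\phi/3+o(E_\phi).\tag{24}$$
Expanding along the first recursion in (4) gives
$$\phi(p^{k+1})=(1-m_\phi\bar\alpha_k)\,\phi(p^k)+m_\phi\bar\alpha_k\big[\phi(p^k)-\phi(y^k)+o(E_\phi)\big].$$
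Here $0<m_\phi\bar\alpha_k\le1/3$. For small $\Delta$, the bracket has norm at most $E_\phi/2$, and hence so does $\phi(p^{k+1})$. By (24),
$$\|\phi(y^{k+1})\|\le5E_\phi/6+o(E_\phi)\le E_\phi .$$
This proves (23) for all $\Delta$ below some $\Delta_0>0$. By (21), the run is trapped. These starting points, with $\Delta$ ranging over $]\Delta_0/2,\Delta_0[$, form a nonempty relatively open subset $U$ of $X$.

*Step 5: Proof of* (b). Take $\underline\gamma=\gamma$ and $x_i^0=\Gamma_i(0)+\Delta e_i^4$. Suppose that $y^0,\dots,y^k\in\mathcal T_\Delta$. By (16) and (20), the equalities $\omega_1=\dots=\omega_n$ are preserved, so the angular defects vanish. Moreover, $x^j-x^{j-1}=O(\Delta)$ for $j\le k+1$. For each remaining defect, Taylor's formula and (22) give
$$\begin{aligned}\phi(y^j)&=(1+\theta)\phi(x^j)-\theta\phi(x^{j-1})+o(E_\phi),&&j\le k+1,\\ \phi(x^{j+1})&=(1-\alpha)\phi(y^j)+o(E_\phi),&&j\le k.\end{aligned}$$
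The characteristic polynomial of this recursion is
$$z^2-(1-\alpha)(1+\theta)z+(1-\alpha)\theta .$$
It is positive at $z=\pm1$, and its constant term lies in $[0,1[$. Hence both roots are in the open unit disc. The initial defects are zero, so $\phi(y^{k+1})=o(E_\phi)$ uniformly in $k$. For small $\Delta$, it follows that $y^{k+1}\in\mathcal T_\Delta$, and (21) applies.

*Step 6: Proof of* (c). Fix a small $\Delta$, and let $X_\Delta$ be the section of $X$ on which $\zeta_i=\Delta$. Obtain $a_i^+(y)$ from $a_i(y)$ by increasing $t_i$ by $\Delta^2$. The set consisting of all $y\in\mathcal T_\Delta$ and all points $(a_i^+(y),y_{-i})$ is compact. By (18) and $G_i(a_i^+,y_{-i})=-\Delta^2$, it lies in the relative interior of $X_\Delta$. So it is contained in a polytope $X'\subset X_\Delta$.

Let $z_i$ be the projection computed at $y\in\mathcal T_\Delta$ with $X'$ in place of $X$. It minimizes
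$$\psi(z):=\langle\mathcal F_i(y)+c_i,z\rangle+\|z-y_i\|^2/(2\gamma)$$
over a subset of $K_i(y)$ that contains $a_i^+$. By convexity and (19),
$$\rho_0\|z_i-a_i\|\le\psi(z_i)-\psi(a_i)\le\psi(a_i^+)-\psi(a_i)=O(\Delta^2).$$
Thus (17) and (22) persist, with a smaller constant in the lower bound. Testing the gap with $a_i^+$ gives (21) up to $O(\Delta^2)$. Step 4 now applies with this fixed $\Delta$. □

**Remark 3.2** Inequality (19) holds for a whole ball of vectors $g$. Hence (20) is unchanged if $\mathcal F(y)$ is replaced by $\mathcal F(y')$ with $y'=y+O(\Delta)$, as in an extragradient step on $K(y)$. If $u_i$ is convex in $x_i$, then $a_i(y)$ is also the unique best response to $y_{-i}$. Parts (a) and (b) therefore remain true when $z^k$ is computed in either of these ways.

Combining the two results gives the characterization.

**Theorem 3.3** *Under* (D), *the following statements are equivalent.*

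(i) *The game satisfies* (P).

(ii) *For every instance, there are constants $\alpha\in]0,1]$, $\theta\in[0,1[$ and $\gamma>0$, possibly depending on the instance, for which the run from every $x^0\in X$ is successful.*

(iii) *With $\alpha=1/N$, $\theta=0$ and $\gamma=1/(2L)$, every run on every instance is successful.*

*Proof* Theorem 3.1 and Remark 3.1 show that (i) implies (iii). Clearly (iii) implies (ii). Theorem 3.2(b) shows that (ii) implies (i). □

## 4 Examples

**Example 4.1** Harker's game [1] has the pseudo-gradient
$$\mathcal F(x)=\begin{pmatrix}2&8/3\\5/4&2\end{pmatrix}x-\begin{pmatrix}34\\24.25\end{pmatrix},$$
bounds on the variables, and the shared constraint $x_1+x_2\le15$. It violates the smallness assumption of [8]. However, the weights $w=(15,32)$ symmetrize the matrix, so (P) holds. Theorem 3.1 therefore guarantees success under strong under-relaxation and feasible extrapolation, in line with the experiments in [8].

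**Example 4.2** Let $\mathcal H_1=\mathcal H_2=\mathbb R^5$, $\varepsilon>0$, and
$$u_1=\tfrac12\|x_1\|^2+\varepsilon\langle x_1,x_2\rangle,\qquad u_2=\tfrac12\|x_2\|^2-\varepsilon\langle x_1,x_2\rangle.\tag{25}$$
The pseudo-gradient is $1$-strongly monotone and $\sqrt{1+\varepsilon^2}$-Lipschitz. Equation (2) for both players would require $w_1=-w_2$. So (P) fails, and Theorem 3.2 applies for every $\varepsilon>0$. Since $\mathcal F$ is linear and invertible, a translation of $X$ removes the term $c$. Every instance of this game has a solution, namely the solution of the variational inequality over $X$.

More generally, for $\mathcal F(x)=Ax+b$, condition (P) forces $A_{12}$ and $A_{21}^{\top}$ to be linearly dependent. Thus, if all strategy spaces have finite dimension at least $5$, Theorem 3.2 applies to almost every quadratic game, and in particular to almost every strongly monotone one.

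**Example 4.3** Some assumption on the dimension is necessary. Consider (25) with scalar strategies and $0<\varepsilon<1$, for which (P) still fails. Take $\theta=0$, $\alpha=1/2$ and $\gamma=1$, and put $g^k:=\mathcal F(x^k)+c$. Each $d_i^k$ lies between $0$ and $-g_i^k$. Hence
$$\|g^{k+1}\|_1\le\|g^k\|_1-\tfrac12(1-\varepsilon)\|d^k\|_1 .$$
So $d^k\to0$, and every run on every instance is successful.

## 5 Conclusions

For games with a Lipschitz pseudo-gradient that satisfy (D), condition (P) is necessary and sufficient for the inertial projection method to pass the gap test on all bounded shared constraint sets, with all linear cost terms and from all feasible starts. A convergence theory for other such games must therefore restrict the instances or the starting points, or go outside the methods and parameter ranges considered here. Strong monotonicity and weak coupling cannot replace (P).

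We have not determined the smallest dimension in which the characterization holds. Theorem 3.2 does not cover inertial parameters tending to one or stepsizes tending to zero. Theorem 3.1 concerns the gap and does not assert convergence of the iterates.

## References

1. Harker, P.T.: Generalized Nash games and quasi-variational inequalities. Eur. J. Oper. Res. **54**, 81–94 (1991)
2. Facchinei, F., Kanzow, C.: Generalized Nash equilibrium problems. Ann. Oper. Res. **175**, 177–211 (2010)
3. Noor, M.A., Oettli, W.: On general nonlinear complementarity problems and quasi equilibria. Matematiche (Catania) **49**, 313–331 (1994)
4. Antipin, A.S., Jaćimović, M., Mijajlović, N.: Extragradient method for solving quasivariational inequalities. Optimization **67**, 103–112 (2018)
5. Mijajlović, N., Jaćimović, M., Noor, M.A.: Gradient-type projection methods for quasi-variational inequalities. Optim. Lett. **13**, 1885–1896 (2019)
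6. Yao, Y., Jolaoso, L.O., Shehu, Y.: Linear convergence results for inertial type projection algorithm for quasi-variational inequalities. arXiv:2404.13912 (2024)
7. Nesterov, Y., Scrimali, L.: Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin. Dyn. Syst. **31**, 1383–1396 (2011)
8. Shehu, Y., Gibali, A., Sagratella, S.: Inertial projection-type methods for solving quasi-variational inequalities in real Hilbert spaces. J. Optim. Theory Appl. **184**, 877–894 (2020)
9. Facchinei, F., Kanzow, C., Sagratella, S.: QVILIB: a library of quasi-variational inequality test problems. Pacific J. Optim. **9**, 225–250 (2013)
10. Rosen, J.B.: Existence and uniqueness of equilibrium points for concave $n$-person games. Econometrica **33**, 520–534 (1965)
11. Facchinei, F., Fischer, A., Piccialli, V.: On generalized Nash games and variational inequalities. Oper. Res. Lett. **35**, 159–164 (2007)
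12. Facchinei, F., Piccialli, V., Sciandrone, M.: Decomposition algorithms for generalized potential games. Comput. Optim. Appl. **50**, 237–262 (2011)
13. Sagratella, S.: Algorithms for generalized potential games with mixed-integer variables. Comput. Optim. Appl. **68**, 689–717 (2017)
14. Zhang, J., Qu, B., Xiu, N.: Some projection-like methods for the generalized Nash equilibria. Comput. Optim. Appl. **45**, 89–109 (2010)
15. Sachs, S., Hadiji, H., van Erven, T., Staudigl, M.: An online feasible point method for benign generalized Nash equilibrium problems. arXiv preprint (2024)
16. Monderer, D., Shapley, L.S.: Potential games. Games Econ. Behav. **14**, 124–143 (1996)
17. Ewerhart, C.: Ordinal potentials in smooth games. Econ. Theory **70**, 1069–1100 (2020)
18. Carathéodory, C.: Untersuchungen über die Grundlagen der Thermodynamik. Math. Ann. **67**, 355–386 (1909)
19. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603 (2022)
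20. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)
21. Ghadimi, E., Feyzmahdavian, H.R., Johansson, M.: Global convergence of the heavy-ball method for convex optimization. In: Proceedings of the European Control Conference, pp. 310–315 (2015)
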